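# On the central copula subspace for discrete responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pair of binary responses reveals its conditional copula at only one point per covariate value. We show that the directions in which covariates affect the dependence can nevertheless be recovered, without a parametric copula family or a known exclusion restriction. The deciding feature is the position of the marginal central subspaces relative to the subspace $\mathcal S$ that drives the copula. For generic margins, $\mathcal S$ is identified if every group of $k$ margins adds at least $k+1$ dimensions to it. This condition cannot be weakened. Under it, the conditional copula itself is identified on a set with nonempty interior. A spectral method based on exterior products of gradients estimates $\mathcal S$ at the parametric rate, whatever its dimension and with nonparametric margins. The copula is then estimated at the rate available when the margins and the subspace are known.

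## 1 Introduction

Many outcomes whose dependence matters are discrete: the presence of two diseases, the default of two borrowers, or claims on two insurance policies. Covariates may change the probability of each event, the dependence between the events, or both. Conditional copulas (Patton 2006) are meant to separate these effects.

For continuous responses, Nagler, Claeskens and Gijbels (2025) express this separation geometrically. They split the central subspace of a response vector into marginal central subspaces and a central copula subspace. They also estimate the latter at the parametric rate when its dimension is at most three and the margins are known. Single-index models within a parametric copula family were studied by Fermanian and Lopez (2018).

For discrete responses the copula is not unique, and it is disputed whether it has any meaning (Genest and Nešlehová 2007; Faugeras 2017; Geenens 2020). A parameter within a given family can be identifiable (Nasri and Rémillard 2023), and such parameters are routinely regressed on covariates (Marra and Radice 2017). But every conditional law of two binary variables can be written with a Gaussian copula whose correlation varies with the covariates (see Chernozhukov et al. 2025), and other families serve equally well. It is therefore unclear whether an estimated effect on the dependence belongs to the data or to the chosen family.

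Two earlier results are closest to ours. Yang, Frees and Zhang (2020) observed that continuous covariates move the marginal probabilities, and used this to estimate nonparametrically a copula that does not depend on the covariates. Escanciano, Jacho-Chávez and Lewbel (2016) showed that nonlinearity of a generated regressor can replace an exclusion restriction when identifying a linear index. Here the copula is nonparametric and depends on an unknown number of unknown indices, and each margin has a central subspace of its own.

Let $\mathcal S_1,\dots,\mathcal S_q$ be the marginal central subspaces and let $\mathcal S$ drive the copula. We find that identification is governed by the inequalities

$$\dim\Big(\mathcal S+\sum_{j\in J}\mathcal S_j\Big)\ \ge\ \dim\mathcal S+|J|+1\qquad\text{for all }\ \emptyset\ne J\subseteq\{1,\dots,q\}.\tag{1.1}$$

Without the final "$+1$", they say that the margins can be moved freely while the copula is held fixed, which is what one needs if $\mathcal S$ is known. One spare dimension suffices to discover $\mathcal S$. For unrestricted margins and $p$ covariates, (1.1) reads $\dim\mathcal S\le p-q-1$. For single-index margins, such as probit or logit regressions, it never holds.

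Sections 2 and 3 set up the model and a closure operation on subspaces. Section 4 proves identification, shows that (1.1) is sharp, and decomposes the central subspace. Examples follow in Section 5, and Section 6 treats estimation. The longer arguments are deferred to the Appendix.

## 2 Notation, definitions and background on copulas

Let $X$ take values in an open convex set $\Omega\subseteq\mathbb R^p$, on which it has a positive density. Let $Y\in\{0,1\}^q$ with $q\ge2$. Throughout, $I$ ranges over the subsets of $\{1,\dots,q\}$ with at least two elements. The conditional law of $Y$ is determined by

$$\pi_j(x)=P(Y_j=0\mid X=x)\in(0,1),\qquad m_I(x)=P(Y_j=0\text{ for all }j\in I\mid X=x).$$

We assume that these functions are continuously differentiable and that no $\pi_j$ is constant. Since $\Omega$ is convex, the central subspaces (Cook 1998) are spanned by gradients:

$$\mathcal S_j=\operatorname{span}\{\nabla\pi_j(x):x\in\Omega\},\qquad \mathcal S_{Y\mid X}=\operatorname{span}\{\nabla\pi_j(x),\nabla m_I(x):\ j,\ I,\ x\in\Omega\}.$$

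Write $\pi=(\pi_1,\dots,\pi_q)$ and $\mathcal S_J=\sum_{j\in J}\mathcal S_j$. Let $P_T$ be the orthogonal projection onto a subspace $T$.

For $u\in[0,1]^q$, let $u^I$ have entries $u_j$ for $j\in I$ and $1$ elsewhere. A family of copulas $(C_x)$ is a conditional copula of $Y$ given $X$ if and only if

$$m_I(x)=C_x\{\pi(x)^I\}\qquad\text{for all $I$ and almost all }x.\tag{2.1}$$

**Definition 2.1** (Central copula subspace). A subspace $T$ is a *copula dimension reduction subspace* if some family satisfying (2.1) depends on $x$ only through $P_Tx$. If exactly one such subspace has the smallest dimension, it is the **central copula subspace**.

The definition involves only the observable law and requires no smoothness of the family. For continuous responses, the analogous definition gives the subspace of Nagler et al. (2025) whenever that exists. Remark 4.1 explains why their definition by intersection cannot be used here.

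*Remark 2.1.* Ordinal, count and mixed responses are covered by passing to indicators $\mathbb 1(Y_j>y_j)$. Every conditional copula of the original vector is also one of the indicators. Hence Theorems 4.1, 6.1 and 6.2 apply as soon as their conditions hold for one choice of thresholds.

## 3 Background on exterior products and closed subspaces

The exterior product $a_1\wedge\dots\wedge a_k\in\bigwedge^k\mathbb R^p$ is the vector of $k\times k$ minors of $(a_1,\dots,a_k)$. It vanishes exactly when the vectors are linearly dependent. Let $b_T$ be the exterior product of an orthonormal basis of $T$, with $b_{\{0\}}=1$. We use two classical facts.

* **Divisibility.** Let $a_1,\dots,a_r$ be independent, and let $\eta\in\bigwedge^k\mathbb R^p$ satisfy $a_l\wedge\eta=0$ for all $l$. Then $\eta=0$ if $k<r$, and $\eta$ is a multiple of $a_1\wedge\dots\wedge a_r$ if $k=r$. This follows by expanding $\eta$ in a basis that contains the $a_l$.
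* **Rado's (1942) theorem.** Subspaces $V_1,\dots,V_r$ contain independent vectors $v_l\in V_l$ if and only if $\dim\sum_{l\in J}V_l\ge|J|$ for all $J$. In that case almost every choice of the vectors is independent.

Below, $v=(v_1,\dots,v_q)$ ranges over $\mathcal S_1\times\dots\times\mathcal S_q$, equipped with Lebesgue measure. For a subspace $T$, put

$$T[v]=T+\operatorname{span}(v_1,\dots,v_q),\qquad N(T)=\{j:\mathcal S_j\not\subseteq T\}.$$

**Definition 3.1** (Closure). The **closure** of $T$ is $\operatorname{cl}(T)=\{a: a\in T[v]\text{ for almost every }v\}$. We call $T$ *closed* if $\operatorname{cl}(T)=T$.

Informally, the closure consists of the linear indices that can be reconstructed from $P_Tx$ and $\pi(x)$. It is a subspace, it increases with $T$, and $\operatorname{cl}(T)[v]=T[v]$ for almost every $v$. Hence closures are closed, and so are intersections of closed subspaces. The following description is reminiscent of the predimension counts of Hrushovski (1993).

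**Lemma 3.1.**

1. *$T$ is closed if and only if $\dim(T+\mathcal S_J)\ge\dim T+|J|+1$ for all nonempty $J\subseteq N(T)$.*
2. *If $T$ is closed and $a\notin T$, then $a$ and $(v_j)_{j\in N(T)}$ are independent modulo $T$ for almost every $v$.*
3. *For every $T$ and almost every $v$, $\operatorname{cl}(T)=T+\operatorname{span}\{v_j:\mathcal S_j\subseteq\operatorname{cl}(T)\}$.*

*Proof.* Suppose the inequalities hold and $a\notin T$. Apply Rado's theorem in $\mathbb R^p/T$ to $\mathbb Ra$ and $\mathcal S_j$, $j\in N(T)$. This gives the independence in part 2, so $a\notin\operatorname{cl}(T)$ and $T$ is closed.

If the inequalities fail, take a minimal violating set $J$. By minimality, $\dim(T+\mathcal S_J)=\dim T+|J|$ and the spaces $\mathcal S_j$, $j\in J$, satisfy Rado's condition modulo $T$. Thus, for almost every $v$,

$$T\subsetneq T+\mathcal S_J=T+\operatorname{span}(v_j:j\in J)\subseteq\operatorname{cl}(T).$$

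This proves parts 1 and 2. Repeating the step with $T+\mathcal S_J$ in place of $T$ ends at $\operatorname{cl}(T)$ and proves part 3. ∎

In particular, (1.1) says that $\mathcal S$ is closed and contains no $\mathcal S_j$.

## 4 Copula decompositions for binary responses

### 4.1 Identification of the central copula subspace

We first record what a copula dimension reduction subspace implies for the observable gradients.

**Lemma 4.1.** *If $T$ is the closure of a copula dimension reduction subspace, then*

$$\nabla m_I(x)\wedge\bigwedge_{j\in N(T)}\nabla\pi_j(x)\wedge b_T=0\qquad\text{for all $I$ and all }x\in\Omega.\tag{4.1}$$

*Proof.* By (2.1), $m_I$ is almost everywhere a function of $(\pi(x),P_Tx)$. This map has locally constant rank on a dense open set. Near a point of that set, choose $C^1$ coordinates that straighten its level sets. Fubini's theorem and continuity show that $m_I$ is constant along them. Hence $\nabla m_I\in T+\operatorname{span}\{\nabla\pi_j:j\in N(T)\}$ there. This gives (4.1) on a dense set, and then everywhere by continuity. ∎

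Now let the data be generated by $C_x=C(\cdot\mid B^\top x)$, where $B\in\mathbb R^{p\times d}$ has orthonormal columns spanning $\mathcal S$. Assume that each map $(u,z)\mapsto C(u^I\mid z)$ is $C^1$ on $(0,1)^q\times B^\top\Omega$. By the chain rule,

$$\nabla m_I(x)=\sigma_I(x)+\sum_{j=1}^q a_{I,j}(x)\nabla\pi_j(x),\qquad \sigma_I(x)=B\,\nabla_zC\{\pi(x)^I\mid B^\top x\}\in\mathcal S,\tag{4.2}$$

where the $a_{I,j}$ are partial derivatives in $u$. Neither $\sigma_I$ nor the $a_{I,j}$ are observed. However, $\sigma_I$ stays constant on the level sets of $(\pi(x),B^\top x)$, while the marginal gradients can turn along them.

**Definition 4.1** (Curved margins). Let $T$ be closed and $O\subseteq\Omega$ open. The *fibre* of $x$ is $\{x'\in O:\pi(x')=\pi(x),\ P_Tx'=P_Tx\}$. The margins are **curved along $T$ on $O$** if, for all $x$ in a dense subset of $O$, no nonzero multilinear form on $\prod_{j\in N(T)}\mathcal S_j$ vanishes at $(\nabla\pi_j(x'))_{j\in N(T)}$ for every $x'$ in the fibre of $x$.

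The same is then true of forms in fewer variables, as one sees by multiplying with nonzero linear forms in the remaining ones.

**Conditions.**

* **C1** The inequalities (1.1) hold.
* **C2** The margins are curved along $\mathcal S$ on $\Omega$.
* **C3** The vectors $\sigma_I(x)$, over all $I$ and $x\in\Omega$, span $\mathcal S$.

Condition C3 excludes effects that occur only at values of $u$ which the margins never reach. Suppose, for example, that $C_x=C_{\theta(x)}$ in a one-parameter family with $\partial_\theta C_\theta>0$ on the open cube, such as the bivariate Gaussian family. Then C3 holds for $\mathcal S=\operatorname{span}\{\nabla\theta(x)\}$. Condition C2 is shown to be generic in Section 4.2.

**Theorem 4.1.** *Suppose C1–C3 hold.*

1. *Every copula dimension reduction subspace $T'$ satisfies $\mathcal S\subseteq\operatorname{cl}(T')$, and $\dim T'>d$ unless $T'=\mathcal S$. Thus the central copula subspace exists and equals $\mathcal S$.*
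2. *The set $\mathcal R=\{(\pi(x),B^\top x):x\in\Omega\}$ has nonempty interior in $\mathbb R^{q+d}$. Every continuous $C'$ for which $C'(\cdot\mid B^\top x)$ satisfies (2.1) equals $C$ on $\mathcal R$. If $C$ and $C'$ are also real analytic in $u\in(0,1)^q$, they agree on $[0,1]^q\times B^\top\Omega$.*

*Proof.* Put $T=\operatorname{cl}(T')$ and insert (4.2) into (4.1). The terms $a_{I,j}\nabla\pi_j$ drop out, because $\nabla\pi_j$ either occurs as a factor or lies in $T$. Take $x$ in the dense set given by C2. As $\sigma_I$ is constant on the fibre of $x$,

$$\sigma_I(x)\wedge\bigwedge_{j\in N(T)}\nabla\pi_j(x')\wedge b_T=0\qquad\text{for all $x'$ in that fibre.}$$

Each coordinate of the left side is a multilinear form in the gradients, and $N(\mathcal S)=\{1,\dots,q\}$. By C2, the identity therefore holds with arbitrary $v_j\in\mathcal S_j$ in place of $\nabla\pi_j(x')$. Lemma 3.1(2) gives $\sigma_I(x)\in T$. Continuity and C3 yield $\mathcal S\subseteq T$.

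Consequently $\mathcal S[v]\subseteq T[v]=T'[v]$ for almost every $v$. By C1 and Rado's theorem,

$$d+q=\dim\mathcal S[v]\le\dim T'[v]\le\dim T'+q.$$

If $\dim T'=d$, then $T'\subseteq\mathcal S[v]$ for almost every $v$, so $T'\subseteq\operatorname{cl}(\mathcal S)=\mathcal S$. This proves part 1.

The multilinear map $v\mapsto v_1\wedge\dots\wedge v_q\wedge b_{\mathcal S}$ is nonzero. By C2, the fibre of each $x$ in the dense set therefore contains a point at which $(\pi,B^\top\cdot)$ is a submersion. So $(\pi(x),B^\top x)$ is interior to $\mathcal R$. Equality on $\mathcal R$ follows from (2.1) and continuity. In the analytic case it extends to all $u$ for a dense set of $z$, and then to all $z$. ∎

Condition C1 forces $q\le p-d-1$, but the theorem can also be applied to subvectors. If the copula is determined by its bivariate margins, as Gaussian copulas are, then $\mathcal S$ is the sum of the pairwise subspaces. It is then enough that each pair satisfies the conditions with its own subspace, and $q$ is unrestricted.

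### 4.2 Generic margins

Condition C2 involves the unknown $\mathcal S$. The next theorem shows that almost all margins satisfy it for all candidates simultaneously.

**Definition 4.2** (Generic margins). The margins are **generic** if

* (a) no nonzero multilinear form on $\prod_{j=1}^q\mathcal S_j$ vanishes at $(\nabla\pi_j(x))_j$ throughout a nonempty open set;
* (b) they are curved along every closed subspace on every open subset of $\Omega$.

**Theorem 4.2.** *Fix nonzero subspaces $\mathcal S_1,\dots,\mathcal S_q$ and a $C^1$ link $F:\mathbb R\to(0,1)$ with $F'>0$. Put $k=p(q+1)+(p+1)^q+2$, and let $f_j$ be any $C^k$ function of $P_{\mathcal S_j}x$. For Lebesgue almost every choice of polynomials $g_j$ on $\mathcal S_j$ of degree at most $k$, the margins $\pi_j=F(f_j+g_j)$ have central subspaces $\mathcal S_j$ and are generic.*

The proof is in Appendix A.1.

### 4.3 Sharpness of the dimension condition

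Theorem 4.1 holds however small $\Omega$ is. In that generality it has the following converse, proved in Appendix A.2.

**Theorem 4.3.** *Let $\pi$ be smooth, and let $C$ be smooth with positive copula density on $(0,1)^q\times\mathbb R^d$. Suppose the $(q-1)$-variate margins of $C(\cdot\mid z)$ are free of $z$, which is automatic for $q=2$. Let $T$ and $x_0\in\Omega$ satisfy*

$$\mathcal S\subseteq\operatorname{cl}(T)=T+\operatorname{span}\{\nabla\pi_j(x_0):\mathcal S_j\subseteq\operatorname{cl}(T)\}.\tag{4.3}$$

*Then the following holds when $X$ is restricted to a small ball around $x_0$.*

1. *If $T=\mathcal S$, every $d$-dimensional subspace of $\operatorname{cl}(\mathcal S)$ sufficiently near $\mathcal S$ is a copula dimension reduction subspace.*
2. *For all small $\varepsilon>0$, $T$ is a copula dimension reduction subspace in the model with the same margins and copula $(1-\varepsilon)C_{x_0}+\varepsilon C_x$.*

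For generic margins, the equality in (4.3) holds on a dense open set of points $x_0$, by Lemma 3.1(3). Suppose that $d\ge1$ and C1 fails. There are two cases.

* If $\mathcal S$ is not closed, part 1 gives a continuum of observationally equivalent subspaces of dimension $d$.
* Otherwise $\mathcal S$ contains some $\mathcal S_j$. A hyperplane of $\mathcal S$ that does not contain $\mathcal S_j$ then has closure $\mathcal S$. By part 2, it explains weak covariate effects as well as $\mathcal S$ does.

Hence, for generic margins, *C1 is necessary and sufficient for $\mathcal S$ to be the central copula subspace on every ball and for every copula that satisfies C3 there.*

*Remark 4.1.* Every hyperplane of $\mathcal S_{Y\mid X}$ that misses $\nabla\pi_1(x_0)\neq0$ satisfies (4.3), and finitely many of them intersect in $\{0\}$. So the intersection of all copula dimension reduction subspaces can be $\{0\}$ even under C1–C3.

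### 4.4 Decomposition of the central subspace

Intersections behave well among closed subspaces. This gives a binary counterpart of Theorem 4.1 of Nagler et al. (2025) that needs neither C1 nor C3. It is proved in Appendix A.3.

**Theorem 4.4.** *For generic margins there is a smallest closed subspace $\mathcal S_*$ satisfying (4.1). It lies in the closure of every copula dimension reduction subspace, and*

$$\mathcal S_{Y\mid X}=\mathcal S_1+\dots+\mathcal S_q+\mathcal S_*.$$

*Under C1 and C3, $\mathcal S_*=\mathcal S$.*

## 5 Differences between identified and unidentified models

*Example 5.1* (Signs only). Take the Gaussian copula simulation model of Nagler et al. (2025), and record only the signs of the two responses. Then

$$\pi_1(x)=\Phi\{-(x_4^2+x_5^2)/5\},\qquad \pi_2(x)=\Phi(x_2+x_4^2/5),$$

so $\mathcal S_1=\operatorname{span}(e_4,e_5)$ and $\mathcal S_2=\operatorname{span}(e_2,e_4)$.

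In their first design, $\mathcal S=\operatorname{span}(e_1)$, and C1 and C3 hold. Along a fibre, $(x_4,x_5)$ runs through a circle. A bilinear form in the two gradients is, up to a nonzero factor, a combination of $x_4,x_5,x_4^2,x_4x_5$. These functions are linearly independent on the circle, so C2 holds. The signs alone identify $\mathcal S$.

In their second design, $\mathcal S=\operatorname{span}(e_1,e_2)$, and (1.1) fails for $J=\{2\}$. Here $\operatorname{cl}(\mathcal S)=\operatorname{span}(e_1,e_2,e_4,e_5)$. By Theorem 4.3, $\mathcal S$ is not identified on small balls around points with $x_4x_5\ne0$. □

*Example 5.2* (Probit and logit margins). Let $q=2$, let $\Omega$ be bounded, and let $\pi_j(x)=F(\beta_j^\top x)$ with $F$ the normal or logistic distribution function. Let the copula be $C(\cdot\mid\gamma^\top x)$, with $C$ as in Theorem 4.3. For $\gamma'=\gamma+\varepsilon_1\beta_1+\varepsilon_2\beta_2$,

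$$\gamma^\top x=\gamma'^\top x-\varepsilon_1F^{-1}\{\pi_1(x)\}-\varepsilon_2F^{-1}\{\pi_2(x)\}.$$

The construction in Appendix A.2 therefore works on all of $\Omega$. For small $\varepsilon_j$, the index $\gamma'$ explains the data exactly. Only a restriction on the copula can distinguish it from $\gamma$. □

*Example 5.3* (Curvature is needed). Let $\Omega$ be bounded, let $\pi_1=F(x_1x_2+x_3x_4)$ and $\pi_2=F(x_5x_6)$, and take the Farlie–Gumbel–Morgenstern copula with parameter $\varepsilon x_1x_2$. Then C1 and C3 hold for $\mathcal S=\operatorname{span}(e_1,e_2)$. But $x_1x_2=F^{-1}(\pi_1)-x_3x_4$. For small $\varepsilon$, the same construction shows that $\operatorname{span}(e_3,e_4)$ is also a copula dimension reduction subspace. □

## 6 Estimation of the central copula subspace

The outer product of gradients (OPG) method of Xia et al. (2002) finds $\mathcal S_{Y\mid X}$. To isolate the copula part, Nagler et al. (2025) apply it to probability integral transforms, which binary data do not provide. We instead remove the marginal gradients by exterior multiplication.

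### 6.1 Exterior product matrices and the central copula subspace

We work on a ball $\mathcal D$, which after translation and rescaling is the open unit ball. Let $w$ be smooth, positive on $\mathcal D$ and zero elsewhere. For a continuous vector-valued function $\omega$ and $t\sim\mathcal N(0,I_p)$, put

$$\|\omega\|_w^2=\mathrm E_t\Big\|\int w(x)e^{it^\top x}\omega(x)\,dx\Big\|^2=\iint w(x)w(x')e^{-\|x-x'\|^2/2}\langle\omega(x),\omega(x')\rangle\,dx\,dx'.$$

As in Bierens (1982), uniqueness of Fourier transforms shows that $\|\omega\|_w=0$ only if $\omega=0$ on $\mathcal D$. Define

$$\omega_0=\nabla\pi_1\wedge\dots\wedge\nabla\pi_q,\qquad\omega_I=\nabla m_I\wedge\omega_0.$$

For $k=0,1,\dots$, define symmetric matrices $\Delta_k$ on $\bigwedge^k\mathbb R^p$ and $\Gamma_k$ on $\mathbb R^p$ by

$$b^\top\Delta_kb=\sum_I\|\omega_I\wedge b\|_w^2,\qquad a^\top\Gamma_ka=\sum_{b}\|a\wedge\omega_0\wedge b\|_w^2,\tag{6.1}$$

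where the last sum runs over an orthonormal basis of $\ker\Delta_k$.

**Lemma 6.1.** *If C1–C3 hold on $\mathcal D$, then $\Gamma_k=0$ for $k<d$, $\Gamma_d\ne0$, and $\ker\Gamma_d=\mathcal S$.*

*Proof.* By (4.2), $\omega_I=\sigma_I\wedge\omega_0$. Let $b\in\ker\Delta_k$. The fibre argument of Theorem 4.1, together with C3, gives

$$\sigma\wedge v_1\wedge\dots\wedge v_q\wedge b=0\qquad\text{for all $\sigma\in\mathcal S$ and all }v.$$

For almost every $v$, the $(q+k)$-vector $\eta=v_1\wedge\dots\wedge v_q\wedge b$ is thus annihilated by $q+d$ independent vectors. If $k<d$, divisibility gives $\eta=0$. This extends to all $v$ by continuity, so $\Gamma_k=0$. If $k=d$, the display gives $\mathcal S\subseteq\ker\Gamma_d$.

Conversely, $b_{\mathcal S}\in\ker\Delta_d$. So $a\in\ker\Gamma_d$ implies $a\wedge\omega_0\wedge b_{\mathcal S}=0$ on $\mathcal D$, and C2 with Lemma 3.1(2) gives $a\in\mathcal S$. Finally, $\Gamma_d\neq0$ because $\mathcal S\ne\mathbb R^p$. ∎

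### 6.2 An adaptive estimator of the subspace

Let $D=\dim\mathcal S_{Y\mid X}$, so that $D\ge d+q+1\ge3$ under C1 and C3. We take $D$ as known. If it is not, everything below holds with $D=p$. The dimension $d$ is estimated.

**Assumptions.**

* **A1** The observations are i.i.d. The ball $\{\|x\|\le3\sqrt p\}$ lies in $\Omega$, and the density of $X$ is bounded away from zero and infinity on it.
* **A2** The functions $\pi_j$ and $m_I$ are $C^s$ for an integer $s\ge D/2+1$.
* **A3** Conditions C1–C3 hold on $\mathcal D$.

Let $m$ be one of the functions $\pi_j,m_I$, so that $m(x)=\mathrm E(Z\mid X=x)$ for an observed indicator $Z$. Given $h\le1$ and an orthogonal matrix $V=(V_1,V_2)$ with $V_1\in\mathbb R^{p\times D}$, define the slabs

$$A_\nu=\{x:\|V_1^\top x-h\nu\|_\infty\le h,\ \|V_2^\top x\|_\infty\le1\},\qquad\nu\in\mathbb Z^D.$$

Let $\hat p_\nu$ be the least squares polynomial of degree at most $s-1$ in $x$, fitted to the observations in $A_\nu$. Fix a smooth $\chi$, supported in $(-1,1)^D$, whose integer translates sum to one. The *slab estimator* is

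$$\hat m(x)=\sum_\nu\chi(V_1^\top x/h-\nu)\,\hat p_\nu(x),\qquad x\in\mathcal D.$$

Put $h_0=n^{-1/(2s+p)}$, $h_*=n^{-1/(2s+D)}$ and $h_\infty=n^{-1/(D+2)}$. Split the sample into a fixed number of equal folds and proceed as follows.

1. Estimate all functions $m$ on the first fold, using $h_0$, $V=I_p$ and $p$ in place of $D$. Let $V$ consist of the eigenvectors of $\sum_m\int_{\mathcal D}\nabla\hat m\nabla\hat m^\top$, ordered by decreasing eigenvalue.
2. While $h_l>h_*$, set $h_{l+1}=\max(h_l^{3/2},h_*)$, re-estimate on a new fold with the current $V$, and update $V$ in the same way.
3. With the final $V$ and bandwidth $h_\infty$, estimate each $\pi_j$ on a new fold of its own, and all $m_I$ on one further fold. Use these estimates to form $\hat\omega_0$ and $\hat\omega_I$.
4. Compute $\hat\Delta_k$ and $\hat\Gamma_k$ from (6.1), replacing $\ker\Delta_k$ by the span of the eigenvectors of $\hat\Delta_k$ with eigenvalues below $n^{-1/4}$. Let $\hat d$ be the first $k$ with $\|\hat\Gamma_k\|>n^{-1/4}$, or zero if there is none. Let $\hat{\mathcal S}$ be spanned by the eigenvectors of $\hat\Gamma_{\hat d}$ with the $\hat d$ smallest eigenvalues.

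Step 2 stops after a number of rounds that does not depend on $n$. It is a form of the structural adaptation of Hristache et al. (2001), also used by Nagler et al. (2025). Undersmoothing on separate folds in step 3 follows Newey and Robins (2018).

**Theorem 6.1.** *Under A1–A3, $P(\hat d=d)\to1$ and $\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|=O_p(n^{-1/2})$.*

The proof is in Appendix A.5. There is no bound on $d$ beyond C1, and the smoothness required depends on $D$ rather than $p$. We do not claim that this smoothness is minimal. The case $d=0$ is included, so $\hat d$ also decides consistently whether the copula is free of the covariates.

### 6.3 Estimation of the conditional copula

Let $\hat\pi$ and $\hat m$ be the estimates of $\pi$ and $m_{\{1,\dots,q\}}$ with bandwidth $h_*$ from steps 1–2. Let $\hat B$ be an orthonormal basis of $\hat{\mathcal S}$. Define the $p\times q$ matrix

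$$G(x)=(I_p-P_{\mathcal S})\big(\nabla\pi_1(x),\dots,\nabla\pi_q(x)\big).$$

Let $\hat G$ be its plug-in estimate, and put $\hat a=(\hat G^\top\hat G)^{-1}\hat G^\top\nabla\hat m$.

Fix $c>0$. On a last fold, keep the observations with $X_i\in\mathcal D$ for which the smallest singular value of $\hat G(X_i)$ is at least $c$. For these, form

$$\hat\Psi_i=\big(\hat\pi(X_i),\hat B^\top X_i\big),\qquad\tilde Z_i=\mathbb 1(Y_i=0)-\sum_{j=1}^q\hat a_j(X_i)\{\mathbb 1(Y_{ij}=0)-\hat\pi_j(X_i)\}.$$

Regress $\tilde Z_i$ on a polynomial of degree at most $s-1$ in $\hat\Psi_i$, using the points within distance $n^{-1/(2s+q+d)}$ of $(u,\hat B^\top x)$. Let $\hat C_x(u)$ be the fitted value at that point.

**Theorem 6.2.** *Assume A1–A3. Suppose $(u,B^\top x)=(\pi(x_0),B^\top x_0)$ for some $x_0\in\mathcal D$ at which the smallest singular value of $G$ exceeds $c$. Then*

$$\hat C_x(u)-C_x(u)=O_p\big(n^{-s/(2s+q+d)}\big).$$

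This is Stone's (1980) rate for regression on $q+d$ observed variables, which is the problem one would face with known margins and known $\mathcal S$. The proof is in Appendix A.6.

## Appendix A Technical proofs

### A.1 Proof of Theorem 4.2

We count dimensions in a jet space, as in proofs of Thom's transversality theorem. The link $F$ preserves level sets and only rescales gradients. It is therefore enough to verify Definition 4.2 for the functions $f_j+g_j$, which we rename $f_j$.

**Step 1: exceptional jets.** Let $\mathcal J$ be the space of tuples $\xi=(\xi_1,\dots,\xi_k)$, where $\xi_r=(\xi_{r,j})_{j\le q}$ and $\xi_{r,j}$ is a symmetric $r$-linear form on $\mathcal S_j$. The derivatives of $f=(f_1,\dots,f_q)$ at $x$ define $\xi(x)\in\mathcal J$, and we identify $\xi_1(x)$ with $\nabla f(x)=(\nabla f_j(x))_j$. Let $\mathcal L$ be the space of polynomials in $v$ that are affine in each $v_j$. It is stable under differentiation and has dimension at most $(p+1)^q$.

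Take a possibly empty set $N\subseteq\{1,\dots,q\}$ and vectors $E=(c_0,(c_l)_{l\in N})$ such that the matrix $(\nabla f_j(x)^\top c_l)_{j,l\in N}$ is invertible. The implicit function theorem gives a unique local curve

$$\gamma(t)=x+tc_0+\sum_{l\in N}\alpha_l(t)c_l,\qquad\alpha(0)=0,$$

on which the $f_j$, $j\in N$, are constant. Its derivative $\gamma^{(r)}(0)$ is a rational function of $(E,\xi_1,\dots,\xi_r)$.

Put $y_j=P_{\mathcal S_j}\gamma'(0)$. For $L\in\mathcal L$, let $\partial_jL$ be the gradient with respect to $v_j$. For $1\le r\le k-1$, the chain rule gives

$$\rho_r:=\frac{d^r}{dt^r}L\{\nabla f(\gamma(t))\}\Big|_{t=0}=\sum_{j}\xi_{r+1,j}\big(\partial_jL(\xi_1),y_j,\dots,y_j\big)+R_r(E,L,\xi_1,\dots,\xi_r),\tag{A.1}$$

with $R_r$ rational. Call $\xi\in\mathcal J$ *exceptional* if there are $N,E,L$ such that

* the above matrix is invertible,
* $\partial_jL(\xi_1)\ne0$ and $y_j\ne0$ for one and the same $j$, and
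* $\rho_1=\dots=\rho_{k-1}=0$.

Under the second condition, the sum in (A.1) is a nonzero linear function of $\xi_{r+1}$. To see this, take $\xi_{r+1,j}=\lambda^{\otimes(r+1)}$ for a linear form $\lambda$ that vanishes at neither vector, and set the other components to zero. Hence $\rho_r=0$ confines $\xi_{r+1}$ to a hyperplane, given $E$, $L$ and the lower derivatives.

For each $N$, the triples $(E,L,\xi)$ satisfying the three conditions thus form a semialgebraic set of dimension at most

$$p(q+1)+(p+1)^q+\dim\mathcal J-(k-1)=\dim\mathcal J-1.$$

Projections of semialgebraic sets are semialgebraic and have no larger dimension, and a semialgebraic set has the dimension of its Zariski closure (Bochnak et al. 1998, Chapter 2). So some nonzero polynomial $Q$ on $\mathcal J$ vanishes at all exceptional jets.

For fixed $x$, the jet $\xi(x)$ is a surjective affine function of the coefficients of the $g_j$. By Fubini's theorem, for almost every $(g_j)$ the open set $\Omega_0=\{x:Q(\xi(x))\ne0\}$ has full measure in $\Omega$. Fix such polynomials.

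**Step 2: property (a).** Suppose a nonzero $L\in\mathcal L$ satisfies $L(\nabla f)=0$ on a nonempty open set, which we may take inside $\Omega_0$. Choose such an $L$ of least degree. It is not constant, and a nonzero partial derivative has lower degree. So $\partial_jL\{\nabla f(x)\}\ne0$ for some $j$ and some $x$ in the set. With $N=\emptyset$ and $0\ne c_0\in\mathcal S_j$, the jet $\xi(x)$ is exceptional, a contradiction. This proves (a). Taking $L$ linear shows that the gradients of $f_j$ span $\mathcal S_j$.

**Step 3: property (b).** Let $T$ be closed and $O$ open. We may assume $N=N(T)\ne\emptyset$. Choose $a_j\in\mathcal S_j\setminus T$ for $j\in N$. By Lemma 3.1(2) and Step 2, there is a dense open set of $x\in O\cap\Omega_0$ at which, for every $j\in N$, the vectors $a_j$ and $(\nabla f_l(x))_{l\in N}$ are independent modulo $T$.

At such an $x$, choose $c_0$ orthogonal to $T$ and to all $\nabla f_l(x)$, $l\in N$, with $a_j^\top c_0\ne0$ for all $j\in N$. Put $c_l=(I_p-P_T)\nabla f_l(x)$. The resulting curve lies in the fibre of $x$ and has $\gamma'(0)=c_0$. On a short arc it stays in $O\cap\Omega_0$, the matrix of Step 1 stays invertible, and $P_{\mathcal S_j}\gamma'(t)\ne0$ for all $j\in N$.

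Suppose a nonzero $L\in\mathcal L$ in the variables $(v_j)_{j\in N}$ vanishes at $\nabla f$ along this arc, and choose it of least degree. As in Step 2, $\partial_jL\{\nabla f(\gamma(t_0))\}\ne0$ for some $t_0$ and some $j\in N$. The curve that $(N,E)$ defines at $\gamma(t_0)$ is $\gamma(t_0+\cdot)$. So $\xi(\gamma(t_0))$ is exceptional, a contradiction. ∎

### A.2 Proof of Theorem 4.3

Let $\bar T=\operatorname{cl}(T)$. By (4.3), there is a set $K\subseteq\{j:\mathcal S_j\subseteq\bar T\}$ such that $(\nabla\pi_j(x_0))_{j\in K}$ is a basis of $\bar T$ modulo $T$. Let the columns of $A_0$ be a basis of $T$, with $A_0=B$ in part 1. Let $A$ range over nearby matrices with columns in $\bar T$.

The map $y\mapsto((\pi_j(y))_{j\in K},A^\top y)$ on $\bar T$ is a local diffeomorphism at $P_{\bar T}x_0$, and its inverse depends smoothly on $A$. Since $\mathcal S\subseteq\bar T$, composing the inverse with $B^\top$ gives a smooth function $\zeta$ with

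$$B^\top x=\zeta\{\pi(x),A^\top x,A\}\qquad\text{for $(x,A)$ near }(x_0,A_0).$$

In part 1, $\zeta(u,z,B)=z$.

Take a smooth cut-off $\kappa$, supported in a small compact neighbourhood of $\pi(x_0)$ in $(0,1)^q$. Shrink the ball around $x_0$ so that $\kappa\{\pi(x)\}=1$ on it. For $z$ in a small compact neighbourhood of $A_0^\top x_0$, define, in parts 1 and 2 respectively,

$$C'(u\mid z)=C(u\mid z)+\kappa(u)\big[C\{u\mid\zeta(u,z,A)\}-C(u\mid z)\big],$$

$$C'(u\mid z)=C_{x_0}(u)+\varepsilon\kappa(u)\big[C\{u\mid\zeta(u,z,A_0)\}-C_{x_0}(u)\big].$$

The added terms vanish near the boundary of the cube, so they change no lower-dimensional margin. Their derivatives $\partial_{u_1}\cdots\partial_{u_q}$ tend to zero uniformly as $A\to B$, respectively $\varepsilon\to0$. The density of the first term is bounded below on the support of $\kappa$. Hence $C'(\cdot\mid z)$ is a copula when $A$ is near $B$, respectively when $\varepsilon$ is small.

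At $z=A^\top x$, respectively $z=A_0^\top x$, it satisfies (2.1) for $I=\{1,\dots,q\}$ by the choice of $\zeta$. For smaller $I$, (2.1) holds because those margins are free of $z$. ∎

### A.3 Proof of Theorem 4.4

Let $T,T'$ be closed and satisfy (4.1). We show that $T\cap T'$ does too. Put $N=N(T)$, $N'=N(T')$ and $M=N'\setminus N$.

For almost every $(v_j)_{j\in M}$, the space $T''=T'+\operatorname{span}(v_j:j\in M)$ has dimension $\dim T'+|M|$ and satisfies

$$\dim(T''+\mathcal S_J)\ge\dim T''+|J|+1\qquad\text{for }\emptyset\ne J\subseteq N'\setminus M.\tag{A.2}$$

To see this, add the vectors one at a time, starting from Lemma 3.1(1). Let $U$ be the current space, let $v_l$ be the next vector, and let $J\subseteq N'\setminus\{l\}$ consist of indices not yet used. If $\mathcal S_l\not\subseteq U+\mathcal S_J$, almost every $v_l$ raises both dimensions by one. Otherwise $U+\mathcal S_J=U+\mathcal S_{J\cup\{l\}}$ already has dimension at least $\dim U+|J|+2$.

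These rank conditions follow from the nonvanishing of finitely many minors, each multilinear in some of the $v_j$. By Definition 4.2(a), they hold for $v_j=\nabla\pi_j(x)$ on a dense open set. We may also assume that $(\nabla\pi_j)_{j\in N}$ is independent modulo $T$ there.

On a small coordinate box $O$ in this set, (4.1) for $T$ shows that $m_I$ is a $C^1$ function of $((\pi_j)_{j\in N},P_Tx)$. Hence $\nabla m_I=\sigma+\sum_{j\in N}a_j\nabla\pi_j$, where $\sigma\in T$ is constant on the fibres for $T$. The gradients $\nabla\pi_j$, $j\in M$, lie in $T$ and are constant on these fibres as well.

Insert this expression into (4.1) for $T'$ and use curvature along $T$. For a dense set of $x\in O$ and all $v$, we get

$$\sigma(x)\wedge\bigwedge_{j\in M}\nabla\pi_j(x)\wedge\bigwedge_{j\in N\cap N'}v_j\wedge b_{T'}=0.$$

By (A.2) and Rado's theorem, $\sigma(x)\in T'+\operatorname{span}\{\nabla\pi_j(x):j\in M\}$. The summand from $T'$ is a difference of vectors in $T$, so it lies in $T\cap T'$. Thus $\nabla m_I\in(T\cap T')+\operatorname{span}\{\nabla\pi_j:j\le q\}$ on a dense set, which gives (4.1) for $T\cap T'$.

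The space $\mathcal S_{Y\mid X}$ is closed and satisfies (4.1). So $\mathcal S_*$ exists and lies in $\mathcal S_{Y\mid X}$. Conversely, (4.1) gives $\nabla m_I\in\mathcal S_*+\mathcal S_1+\dots+\mathcal S_q$ wherever $(\nabla\pi_j)_{j\in N(\mathcal S_*)}$ is independent modulo $\mathcal S_*$. That set is dense, so the decomposition follows. The statement about closures is Lemma 4.1.

Under C1, $\mathcal S$ is closed and satisfies (4.1), so $\mathcal S_*\subseteq\mathcal S$. Under C3, the first part of the proof of Theorem 4.1 with $T=\mathcal S_*$ gives the reverse inclusion. ∎

### A.4 Approximation of the slab estimator

Write $W=\mathcal S_{Y\mid X}$ and $\epsilon_i=Z_i-m(X_i)$. The constants in $\lesssim$ do not depend on $n$, $h$ or $V$.

**Lemma A.1.** *Assume A1–A2, $h_\infty\le h\le1$ and $\|P_WV_2\|\le h$. There is an event, determined by the covariates and with probability tending to one uniformly in $V$, on which the following holds. Every slab meeting $\mathcal D$ contains $O(nh^D)$ observations, and on $\mathcal D$,*

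$$\hat m=m+\beta+\sum_i\ell_i\epsilon_i,\qquad|\beta|+h\|\nabla\beta\|\lesssim h^s,\qquad|\ell_i|+h\|\nabla\ell_i\|\lesssim(nh^D)^{-1}.$$

*The functions $\beta,\ell_i$ depend on the data only through the covariates, and $\ell_i$ vanishes outside the slabs that contain $X_i$. If $h\ge h_*$, then*

$$\sup_{\mathcal D}\big(|\hat m-m|+h\|\nabla\hat m-\nabla m\|\big)=O_p\big(h^s\sqrt{\ln n}\big).\tag{A.3}$$

*Proof.* Parametrize a slab by $x=hV_1\nu+(hV_1,V_2)\tau$ with $\tau\in[-1,1]^p$. By A1, the slab has probability of order $h^D$, and the conditional density of $\tau$ is bounded above and below. There are $O(h^{-D})$ relevant slabs, and $nh^D\ge n^{2/(D+2)}$. By Bernstein's inequality and a union bound, with probability tending to one, all counts and all eigenvalues of the Gram matrices of the monomials in $\tau$ are of order $nh^D$.

On this event, each observation enters the coefficients of $\hat p_\nu$ with weight $O\{(nh^D)^{-1}\}$. The function $m$ depends only on $P_Wx$, and $\|P_W(hV_1,V_2)\|\le2h$. Its derivatives of order $s$ in $\tau$ are therefore $O(h^s)$, so its Taylor polynomial is within $O(h^s)$ in $C^1$ norm. Since least squares reproduces polynomials, the conditional mean of $\hat p_\nu$ has the same accuracy.

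The gluing functions sum to one, overlap boundedly and have bounded derivatives in $\tau$. Returning to $x$ costs at most a factor $h^{-1}$ in the gradients. This gives the bounds on $\beta$ and $\ell_i$.

By Hoeffding's inequality and a union bound, the random parts of all coefficients are $O_p\{(\ln n/(nh^D))^{1/2}\}$. For $h\ge h_*$ we have $(nh^D)^{-1/2}\le h^s$, which gives (A.3). ∎

### A.5 Proof of Theorem 6.1

**The adaptive steps.** By A3, the matrix $\sum_m\int_{\mathcal D}\nabla m\nabla m^\top$ has range $W$. Apply (A.3) conditionally on the earlier folds, with $p$ in place of $D$ in the first step. By the Davis–Kahan theorem (see Yu et al. 2015), the update after bandwidth $h_l$ satisfies

$$\|P_WV_2\|=O_p\big(h_l^{s-1}\sqrt{\ln n}\big).$$

As $s\ge3$, this is $o_p(h_l^{3/2})$, so Lemma A.1 applies in the next round. After the last round it is $o_p(h_\infty)$, because $(s-1)(D+2)>2s+D$ for $s,D\ge3$. If $D=p$, then $V_2$ is empty and there is nothing to show. We now condition on $V$ and on the covariates of step 3, and work on the events of Lemma A.1 with $h=h_\infty$.

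**The exterior products.** For $\varphi(x)=w(x)e^{it^\top x}$, put

$$\Theta(g_1,\dots,g_r)=\int\varphi\,\nabla g_1\wedge\dots\wedge\nabla g_r\,dx=-\int g_1\,\nabla\varphi\wedge\nabla g_2\wedge\dots\wedge\nabla g_r\,dx.\tag{A.4}$$

The equality is integration by parts, as for average derivatives (Härdle and Stoker 1989). The second derivatives cancel by antisymmetry. The same identity holds, up to sign, for every argument.

Let $g_1,\dots,g_r$ be the functions in $\omega_0$ or $\omega_I$. Write $\hat g_j=\bar g_j+\sum_i\ell_i\epsilon_i$, where $\bar g_j=g_j+\beta_j$ and the sum runs over the fold used for $g_j$. The gradients of the $\bar g_j$ are bounded. Replacing one argument at a time and applying (A.4) to it gives

$$\|\Theta(\bar g_1,\dots,\bar g_r)-\Theta(g_1,\dots,g_r)\|\lesssim(1+\|t\|)h^s\le(1+\|t\|)n^{-1/2},$$

since $s\ge D/2+1$.

By multilinearity, $\Theta(\hat g)-\Theta(\bar g)$ is a finite sum of terms in which $l\ge1$ arguments are noise. Such a term has the form $\sum c_{i_1\dots i_l}\epsilon_{i_1}\cdots\epsilon_{i_l}$. Its indices come from distinct folds, so the products of errors are centred and uncorrelated. At most $O\{n(nh^D)^{l-1}\}$ coefficients are nonzero, because the supports of the weights must meet. Applying (A.4) to one of the weights gives

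$$\|c_{i_1\dots i_l}\|\lesssim(1+\|t\|)\,h^D(nh^D)^{-l}h^{-(l-1)}.$$

The second moment of the term is therefore at most a constant times

$$(1+\|t\|)^2\,n^{-1}(nh^{D+2})^{-(l-1)}=(1+\|t\|)^2\,n^{-1}.$$

Integrating over $t$ gives $\|\hat\omega_0-\omega_0\|_w+\sum_I\|\hat\omega_I-\omega_I\|_w=O_p(n^{-1/2})$.

**The spectral steps.** It follows that $\|\hat\Delta_k-\Delta_k\|=O_p(n^{-1/2})$. With probability tending to one, the threshold $n^{-1/4}$ selects exactly $\dim\ker\Delta_k$ eigenvalues. The projection onto their eigenvectors is within $O_p(n^{-1/2})$ of the projection onto $\ker\Delta_k$. The second expression in (6.1) is linear in this projection and quadratic in $\omega_0$, so $\|\hat\Gamma_k-\Gamma_k\|=O_p(n^{-1/2})$. Lemma 6.1 and the Davis–Kahan theorem give both claims. ∎

### A.6 Proof of Theorem 6.2

The estimator does not depend on the choice of $\hat B$, so we may assume $\|\hat B-B\|=O_p(n^{-1/2})$. Condition on the earlier folds. Let $\Psi=(\pi,B^\top\cdot)$ and $\hat\Psi=(\hat\pi,\hat B^\top\cdot)$. By (A.3), $\hat\Psi\to\Psi$ in $C^1(\mathcal D)$ in probability. Since $\Psi$ is a $C^s$ submersion at $x_0$ and $m_{\{1,\dots,q\}}=C\circ\Psi$, the function $C$ is $C^s$ near $\Psi(x_0)$.

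At any point where $G$ has full rank, complete $\Psi$ by linear coordinates to a map with invertible derivative. On a small fixed ball, and with probability tending to one, the same completion of $\hat\Psi$ is injective with Jacobian bounded above and below. At $x_0$, its image also contains a fixed neighbourhood of the completed $\Psi(x_0)$. Finitely many such balls cover the part of $\bar{\mathcal D}$ where the smallest singular value of $G$ is at least $c/2$. Integrating out the added coordinates shows that the retained $\hat\Psi_i$ have a density bounded above and below near $\Psi(x_0)$.

Put $\delta=n^{-1/(2s+q+d)}$. As in Lemma A.1, the local polynomial weights then have absolute sum $O_p(1)$ and sum of squares $O_p\{(n\delta^{q+d})^{-1}\}$.

Let $a=(\nabla_uC)\circ\Psi$. By (4.2), $a=(G^\top G)^{-1}G^\top\nabla m_{\{1,\dots,q\}}$. Hence $\hat a-a=O_p(h_*^{s-1}\sqrt{\ln n})$, uniformly over the retained points. For the points used in the fit, a Taylor expansion gives

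$$\mathrm E(\tilde Z_i\mid X_i)-C(\hat\Psi_i)=(\hat a-a)(X_i)^\top(\hat\pi-\pi)(X_i)+O\big(\|\hat\pi-\pi\|_\infty^2+\|\hat B-B\|\big).$$

This is uniformly $O_p(h_*^{2s-1}\ln n+n^{-1/2})=O_p(n^{-1/2}\ln n)$, again because $s\ge D/2+1$. The total error is therefore

$$O_p\big\{\delta^s+(n\delta^{q+d})^{-1/2}+n^{-1/2}\ln n\big\}=O_p\big(n^{-s/(2s+q+d)}\big).\qquad∎$$
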